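# The Large-Horizon Value of Distributionally Robust Warm Starts for Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributionally robust warm start is a prior for Thompson sampling, chosen to minimize worst-case Bayes regret over a Kullback–Leibler ball of task populations. We determine the value of this problem to first order in the horizon $T$. The setting is a fixed number $A$ of arms with unit-variance Gaussian rewards and a fixed reference population with a regular density, such as a non-degenerate Gaussian mixture. One formula holds uniformly over radii $0\le\delta\le T^{1/3}$. It gives Lai's $\log^2T$ law at $\delta=0$ and the minimax regret once $\delta\ge\frac{A-1}{2}\log T$. At every fixed $\delta>0$ it gives $2\kappa_*\delta\sqrt T/\log T$, where $\kappa_*$ does not depend on the reference. The lower bound holds for every bandit policy. Exact Thompson sampling attains it from a single prior that depends only on $A$ and $T$. To first order, restricting the design to the prior therefore costs nothing, and neither the radius nor the reference has to be known. The prior is a theoretical construction and is not meant for deployment.

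## 1 Introduction

Clinical and recommendation platforms start a new bandit run for every user, and the users met at deployment need not resemble those in the historical data. Mukherjee et al. (2026) propose to keep the learner fixed and to choose its prior against the worst population in a Kullback–Leibler (KL) neighbourhood of a reference. They show how to estimate and optimize this objective. Their analysis leaves three questions open. How large is the optimal robust regret? How much is lost by changing only the prior? How accurately must the radius be known?

Classical theory covers the two extreme radii. At radius zero the problem is Bayesian, and its value is a constant times $\log^2T$ (Lai, 1987). Without a divergence constraint, and with bounded means, it is the minimax problem, whose value has order $\sqrt T$ (Vogel, 1960; Audibert and Bubeck, 2009). Sensitivity bounds (Liu and Li, 2016; Simchowitz et al., 2021) control the damage caused by a given wrong prior, but do not identify the best achievable robust regret.

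We answer the three questions at large horizons, for Gaussian rewards and regular references. The worst shift leaves most of the population alone when the radius is small. It moves the rest onto tasks whose best arms are tied at scale $T^{-1/2}$. Each size of tie has a price in divergence and a payoff in regret, so the adversary solves a knapsack problem. Matching this adversary requires a policy with Lai's constant away from ties and the exact minimax constant at ties of every size. We construct such a policy and then realize it as Thompson sampling.

**Contributions.** All results are for a fixed number of arms with unit-variance Gaussian rewards, as $T\to\infty$.

- **A robust version of Lai's theorem.** For a fixed regular reference we find the optimal robust regret up to a factor $1+o(1)$, uniformly over radii up to $T^{1/3}$ (Theorem 2).
- **One optimal warm start.** A prior depending only on $A$ and $T$ attains this value for all such references and radii. It also solves the nested two-adversary problem of Mukherjee et al. (2026) to first order when the subgroups are regular (Corollary 1).
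- **Exact constants for Thompson sampling.** From that prior, unmodified Thompson sampling attains the exact minimax constant on $[0,1]^A$. It also attains the Lai–Robbins constant on every task with a unique best arm (Theorem 1).

Section 2 states the problem, and Section 3 defines the references and the limiting constants. Section 4 constructs the warm start, Section 5 gives the guarantees, and Section 6 concludes. Appendix A covers related work and Appendix B contains the proofs.

## 2 Problem Setting

A task is a vector $\vartheta\in\mathbb R^A$ with $A\ge2$. Arm $a$ carries an independent sequence of $\mathcal N(\vartheta_a,1)$ rewards, and its $n$-th pull reveals the $n$-th entry. We write $\widehat\vartheta_a(n)$ for the mean of the first $n$ entries, with $\widehat\vartheta_a(0)=0$. The gaps are $\Delta_a=\max_b\vartheta_b-\vartheta_a$.

A policy $\sigma$ may be randomized and may depend on $T$. If it pulls arm $a$ a total of $n_a(T)$ times, its regret and its Bayes regret under a population $Q$ are

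$$R_T(\vartheta;\sigma):=\sum_a\Delta_a\,\mathbb E_\vartheta[n_a(T)],\qquad \mathrm{BR}_T(Q;\sigma):=\mathbb E_{\vartheta\sim Q}[R_T(\vartheta;\sigma)].$$

Given a reference $P$ and a radius $\delta\ge0$, the robust regret and its optimal value are

$$V_T(\sigma;P,\delta):=\sup_{Q:\,D_{\mathrm{KL}}(Q\|P)\le\delta}\mathrm{BR}_T(Q;\sigma),\qquad V_T^\star(P,\delta):=\inf_\sigma V_T(\sigma;P,\delta).$$

The policy $\mathrm{TS}(\pi)$ starts from the prior $\pi$ and updates it by Bayes' rule with the true likelihood. In each round it draws one posterior sample and pulls that sample's best arm. The warm-start problem is to minimize $V_T(\mathrm{TS}(\pi);P,\delta)$ over all priors $\pi$ on $\mathbb R^A$. Its value is at least $V_T^\star(P,\delta)$.

## 3 Statistical Model and Limiting Constants

### 3.1 Regular References

**Assumption 1** (Regular reference). *The reference $P$ has a density $p$ such that:*

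1. *$p(\vartheta)\le C_0e^{-c_0\|\vartheta\|^2}$ for some $C_0,c_0>0$;*
2. *$p$ is continuous at almost every point of each hyperplane $\{\vartheta_a=\vartheta_b\}$;*
3. *$p$ is bounded away from zero near some point $(\mu_0,\dots,\mu_0)$.*

**Example 1** (Gaussian subgroups). *Every finite mixture of non-degenerate Gaussians is regular. This covers the Gaussian subgroups of Mukherjee et al. (2026), and references formed by averaging Gaussian posteriors of historical tasks. The uniform law on $[0,1]^A$ is also regular.*

For $u\in\mathbb R^{A-1}$, let $\vartheta^a(u,x)$ be the task in which the arms other than $a$ have means $u$ and arm $a$ has mean $\max u-x$. Set

$$g_a(x):=\int p(\vartheta^a(u,x))\,du,\qquad \gamma(P):=\frac12\sum_ag_a(0).$$

On $x>0$, the function $g_a$ is the density of $\Delta_a$. Under Assumption 1 it is bounded, and it is continuous and positive at zero. The number $\gamma(P)$ is Lai's constant.

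### 3.2 The Price and the Payoff of a Tie

For a bandit with $k$ arms, define the local minimax constant

$$\kappa_k:=\sup_{K>0}\liminf_{N\to\infty}r_k(K,N),\qquad r_k(K,N):=\frac1{\sqrt N}\inf_\sigma\sup_{\|\vartheta\|_\infty\le K/\sqrt N}R_N(\vartheta;\sigma).$$

We have $\kappa_1=0$. We also have $\kappa_k\le\kappa_{k+1}$, because a policy can simulate an extra arm with the lowest admissible mean. Standard bounds give $\sqrt{k-1}/27\le\kappa_k\le39\sqrt k$ (Lattimore and Szepesvári, 2020, Theorem 9.1 and the proof of Theorem 15.2). Hence

$$\kappa_*:=\max_{2\le k\le A}\frac{\kappa_k}{k-1}$$

lies between two positive absolute constants.

A tie of $k$ arms has reference probability of order $T^{-(k-1)/2}$ and forces regret $\kappa_k\sqrt T$. Define its price $L_k:=\log\big(e+\min\{\delta,1\}\,T^{(k-1)/2}\big)$ and the knapsack value

$$\Psi_T(\delta):=\max\Big\{\sum_{k=2}^Aq_k\kappa_k:\ q_k\ge0,\ \ \sum_kq_k\le1,\ \ \sum_kq_kL_k\le\delta\Big\}.\tag{1}$$

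Here $q_k$ is the share of the population moved onto $k$-way ties. Directly from the definition,

$$\kappa_2\min\{1,\delta/L_2\}\le\Psi_T(\delta)\le\kappa_A\min\{1,\delta/L_2\}.\tag{2}$$

## 4 Construction of the Warm Start

Section 4.1 identifies a class of policies that Thompson sampling can reproduce. Section 4.2 builds an optimal policy inside that class.

### 4.1 Index Rules as Warm Starts

An *index rule* assigns offsets $c_a(n)\in[-\infty,\infty)$ to every count vector $n\in\{0,\dots,T\}^A$ and pulls

$$\arg\max_a\big\{\widehat\vartheta_a(n_a)+c_a(n)\big\}.$$

We require at least one finite offset at each $n$, and exactly one if some count is zero. Ties then have probability zero. An offset may depend on the counts of all arms.

**Lemma 1** (Realization by a prior). *For every index rule and horizon $T$ there is a finitely supported prior $\pi$ with the following property. On every task with $\|\vartheta\|\le T$, with probability at least $1-1/T$, $\mathrm{TS}(\pi)$ takes the same $T$ actions as the rule on the same reward sequences.*

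Appendix B.1 proves Lemma 1. The atoms of the prior lie far from the origin. The quadratic part of the log-likelihood then identifies the count vector, and the linear part compares the indices.

### 4.2 Screening and Endgame

Fix an accuracy $\varepsilon\in(0,1/4]$, a small $\tau>0$ and an integer $H\ge1$. Let $m$ be a multiple of $H$ in $[\tau T,2\tau T]$. Put $\rho=1+\varepsilon$ and

$$b(n):=\sqrt{\frac{2\rho\log(T/n)}{n}},\qquad U_a(n):=\begin{cases}\widehat\vartheta_a(n)+b(n),&1\le n<m,\\ \widehat\vartheta_a(m)-b(m),&n=m.\end{cases}$$

The index changes from an upper to a lower confidence bound at count $m$. Screening therefore continues until every plausible best arm has reached that count.

**Algorithm 1** (Screen, align, resolve the tie)

1. *Screening.* Pull each arm once. Then pull the arm with the largest $U_a(n_a)$, until some count reaches $m+1$.
2. *Alignment.* Raise every count below $m$ to the smallest multiple of $H$ that is not below it. The arms whose count is now at least $m$ are the *survivors*, and form the set $S$. Raise their counts to $2m$. Both operations treat the arms in a fixed order.
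3. *Endgame.* If $|S|=1$, pull the survivor until the horizon. Otherwise follow the rule of Lemma 2.

**Lemma 2** (Endgame). *Fix $\varepsilon,\tau$ and $K,D>0$. There is an $H$ such that, for all large $T$, Stage 3 can be specified so that Algorithm 1 is an index rule, Stage 3 makes at most $H^2$ pulls outside $S$, and the following holds.*

*(a) Let $A\ge3$. Condition on the first $2m$ rewards of every arm, and put $\widehat\mu=\widehat\vartheta_{\min S}(2m)$. Suppose that $\vartheta_a$ and $\widehat\vartheta_a(2m)$ lie within $K/\sqrt T$ of $\widehat\mu$ for all $a\in S$. Then the Stage 3 pulls of survivors have expected regret at most $(1+\varepsilon)\kappa_{|S|}\sqrt T$ against the best survivor.*

*(b) Let $A=2$ and $|\vartheta_1-\vartheta_2|\le D/\sqrt T$. The Stage 3 rule for $S=\{1,2\}$, started after $2m$ unconditional pulls of both arms, has expected regret at most $(1+\varepsilon)\kappa_2\sqrt T$.*

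Appendix B.2 proves Lemma 2. The difficulty is that a minimax policy need not be an index rule. With three or more arms we store its memory in the residues of the pull counts. With two arms we show that a threshold rule is already minimax among translation-invariant policies.

## 5 Large-Horizon Analysis

Theorem 1 bounds the regret of the warm start on each task. Theorem 2 turns this into the value of the robust problem.

**Theorem 1** (Regret profile of the warm start). *Fix $A\ge2$. There are finitely supported priors $\pi_T$ and sequences $\varepsilon_T\to0$ and $D_T\to\infty$, all depending only on $A$ and $T$, with the following property. For all large $T$ we have $D_T\le\log\log T$, and for all $\|\vartheta\|\le T$,*

$$R_T(\vartheta;\mathrm{TS}(\pi_T))\le(1+\varepsilon_T)\Big(\kappa_{k_T(\vartheta)}\sqrt T+F_T(\vartheta)\Big)+(\log\log T)\sum_a\Delta_a,\tag{3}$$

*where*

$$k_T(\vartheta):=\#\{a:\Delta_a\le D_T/\sqrt T\},\qquad F_T(\vartheta):=\sum_{a:\,\Delta_a>D_T/\sqrt T}\frac{2\log(T\Delta_a^2)}{\Delta_a}.$$

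Appendix B.3 proves Theorem 1. On a fixed task with a unique best arm, (3) gives the constant $\sum_{a:\Delta_a>0}2/\Delta_a$ of Lai and Robbins (1985) in front of $\log T$. Since $F_T=o(\sqrt T)$ uniformly, the worst-case regret on $[0,1]^A$ is at most $(\kappa_A+o(1))\sqrt T$. Lemma 4 in Appendix B.4, applied to the uniform reference, shows that no policy has a smaller constant.

**Theorem 2** (Value of the robust warm-start problem). *Fix $A\ge2$ and a reference $P$ satisfying Assumption 1, and let*

$$G_T(P,\delta):=\gamma(P)\log^2T+\sqrt T\,\Psi_T(\delta).$$

*As $T\to\infty$, uniformly over $0\le\delta\le T^{1/3}$,*

$$\frac{V_T^\star(P,\delta)}{G_T(P,\delta)}\to1\qquad\text{and}\qquad\frac{V_T(\mathrm{TS}(\pi_T);P,\delta)}{G_T(P,\delta)}\to1,$$

*where $\pi_T$ is the prior of Theorem 1.*

Appendices B.4 and B.5 prove Theorem 2. The cap on the radius prevents the adversary from profiting from very large gaps in the first few pulls. Evaluating (1) gives the following regimes.

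| Radius | Optimal robust regret, to first order |
|---|---|
| $\delta=o\big(T^{-1/2}\log^2T\,\log\log T\big)$ | $\gamma(P)\log^2T$ |
| $\delta>0$ fixed | $2\kappa_*\,\delta\sqrt T/\log T$ |
| $\frac{A-1}2\log T\le\delta\le T^{1/3}$ | $\kappa_A\sqrt T$ |

**The price of robustness.** At a fixed horizon, Mukherjee et al. (2026, Theorem 4) find a premium of order $\sqrt\delta$ as $\delta\to0$. With the radius fixed and the horizon growing, the premium is linear in $\delta$ and dominates the nominal regret. Its leading constant does not depend on the reference and is bounded uniformly in $A$.

**The choice of radius.** The prior $\pi_T$ is first-order optimal at all these radii at once, including zero. There is thus no first-order trade-off between nominal and robust regret.

**Corollary 1** (Composition and preference shift). *Let $P_1,\dots,P_M$ be fixed regular references, let $\delta_1,\dots,\delta_M\in[0,T^{1/3}]$, and let $\mathcal W$ be a non-empty set of mixture weights. Then*

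$$\inf_\sigma\ \sup_{\mathbf w\in\mathcal W}\sum_iw_iV_T(\sigma;P_i,\delta_i)=(1+o(1))\sup_{\mathbf w\in\mathcal W}\sum_iw_iG_T(P_i,\delta_i),$$

*and $\mathrm{TS}(\pi_T)$ attains the right-hand side.*

This follows from Theorem 2 because its lower bound holds for every policy and its upper bound uses the same prior for every subgroup. Composition shift alone changes only the constant in front of $\log^2T$. Fixed positive preference radii change the rate, and the value becomes $2\kappa_*\big(\sup_{\mathbf w}\sum_iw_i\delta_i\big)\sqrt T/\log T$.

**Corollary 2** (Power divergences). *Fix a regular $P$, $\alpha>1$ and $\delta>0$. Over the ball $\{Q:\mathbb E_P[(dQ/dP)^\alpha]\le1+\delta\}$, both the optimal worst-case Bayes regret and that of $\mathrm{TS}(\pi_T)$ equal $T^{1/(2\alpha)+o(1)}$.*

Appendix B.5 also proves Corollary 2. For a $\chi^2$ ball the exponent is $1/4$.

## 6 Conclusion and Limitations

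For Gaussian bandits with a regular reference, the robust value is asymptotically the sum of Lai's term and a knapsack value over ties. Thompson sampling attains it through the prior alone.

The results concern fixed $A$ and $P$ and come with no convergence rate. They say nothing against the use of historical data at short horizons, and they do not cover atomic references or Bernoulli rewards. The prior $\pi_T$ has very distant atoms with very unequal weights. We do not know whether a conjugate prior can attain the same constants. The constants $\kappa_k$ are defined variationally, and we have not determined whether $\kappa_*=\kappa_2$ when $A\ge3$.

## References

Adusumilli, K. (2025). Risk and optimal policies in bandit experiments. *Econometrica*, 93(3).

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. In *COLT*.

Berry, D. A. (1972). A Bernoulli two-armed bandit. *Annals of Mathematical Statistics*, 43(3).

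Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 22(1).

Fabius, J. and van Zwet, W. R. (1970). Some remarks on the two-armed bandit. *Annals of Mathematical Statistics*, 41(6).

Honda, J. and Takemura, A. (2014). Optimality of Thompson sampling for Gaussian bandits depends on priors. In *AISTATS*.

Jin, T., Xu, P., Shi, J., Xiao, X., and Gu, Q. (2021). MOTS: Minimax optimal Thompson sampling. In *ICML*.

Kolnogorov, A. V. (2018). Gaussian two-armed bandit and optimization of batch data processing. *Problems of Information Transmission*, 54(1).

Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15(3).

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1).

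Lattimore, T. (2018). Refining the confidence level for optimistic bandit strategies. *Journal of Machine Learning Research*, 19.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Liu, C.-Y. and Li, L. (2016). On the prior sensitivity of Thompson sampling. In *ALT*.

Ménard, P. and Garivier, A. (2017). A minimax and asymptotically optimal algorithm for stochastic bandits. In *ALT*.

Mukherjee, S., Basu, D., Brandt, J., Bengs, V., Hüllermeier, E., and Vollmer, S. J. (2026). Distributionally robust warm starts for a population of bandits. In *EWRL*.

Robbins, H. and Siegmund, D. (1974). Sequential tests involving two populations. *Journal of the American Statistical Association*, 69.

Sellke, M. and Valiant, G. (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.

Simchowitz, M., Tosh, C., Krishnamurthy, A., Hsu, D., Lykouris, T., Dudík, M., and Schapire, R. E. (2021). Bayesian decision-making under misspecified priors with applications to meta-learning. In *NeurIPS*.

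Vogel, W. (1960). An asymptotic minimax theorem for the two armed bandit problem. *Annals of Mathematical Statistics*, 31(2).

## A Extended Related Work

The optimal value at $\delta=0$ is due to Lai (1987), as is the use of $\log(T/n)$ confidence bounds. We reprove his lower bound only to cover Assumption 1. The two-armed minimax constant was studied by Vogel (1960), Fabius and van Zwet (1970) and Kolnogorov (2018), whose computations suggest $\kappa_2\approx0.637$. Adusumilli (2025) characterizes Bayes and minimax risk in the local scaling used in Section 3.2. We know of no earlier first-order result for the radii between these two problems.

Ménard and Garivier (2017) and Lattimore (2018) combine the Lai–Robbins constant with minimax regret up to a constant factor. Jin et al. (2021) do so with a modified sampling distribution. Theorem 1 attains both constants exactly and leaves the sampler unchanged. Honda and Takemura (2014) show that the prior can decide asymptotic optimality when variances are unknown. Sellke and Valiant (2026) compare well-specified Thompson sampling with the optimal policy for independent arms, counting mistakes instead of regret.

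Several of our tools are classical. The peeling bound follows the analysis of Audibert and Bubeck (2009), and localizing around a preliminary estimate is Le Cam's device. Removing randomization by means of continuous observations goes back to Dvoretzky et al. (1951). The two-armed argument uses the invariant reduction of Robbins and Siegmund (1974) and the recursion of Berry (1972).

## B Proofs

### B.1 Realization by a Prior

*Proof of Lemma 1.* Put $w(0)=2$ and $w(j)=1/j$ for $j\ge1$. Define $\phi(0)=0$ and

$$\phi(j+1)=\phi(j)+\tfrac12\big(j+\tfrac12\big)\big(w(j+1)^2-w(j)^2\big).$$

The function $f_i(j):=\phi(j)-\frac i2w(j)^2$ has increments $\frac12(j+\frac12-i)(w(j+1)^2-w(j)^2)$. Since $w$ is strictly decreasing, $f_i$ has its unique maximum at $j=i$.

Fix a scale $\lambda>0$. For each pair $(n,a)$ with $c_a(n)>-\infty$, create an atom whose $a$-th coordinate is $\lambda w(n_a)$ and whose other coordinates are $-\lambda w(n_b)$. Its best arm is $a$. Give it mass proportional to $\exp\big(\lambda^2\sum_b\phi(n_b)+2\lambda c_a(n)\big)$.

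After counts $n'$ and reward sums $s$, the log-posterior mass of this atom is, up to a common constant,

$$\lambda^2\sum_bf_{n'_b}(n_b)+\lambda\Big(2c_a(n)+2w(n_a)s_a-\sum_bw(n_b)s_b\Big).$$

As $\lambda\to\infty$, the first term concentrates the posterior on atoms with $n=n'$. Among these, the second term selects the maximizer of $\widehat\vartheta_a(n_a)+c_a(n)$.

Let $E_\lambda$ be the event that Thompson sampling deviates from the rule within $T$ rounds. Dominated convergence gives $\mathbb P_0(E_\lambda)\to0$ at $\vartheta=0$. The event depends only on the first $T$ rewards of each arm and on independent randomization. Cauchy–Schwarz therefore gives $\mathbb P_\vartheta(E_\lambda)\le e^{T\|\vartheta\|^2/2}\,\mathbb P_0(E_\lambda)^{1/2}$. A large enough $\lambda$ proves the claim. □

### B.2 The Endgame

*Proof of Lemma 2(a).* Let $k=|S|\ge2$, and let $\eta>0$ be small.

**Step 1: a finite deterministic policy.** We claim that for some $N$ there is a deterministic $N$-round policy for $k$ arms with two properties. It sees each reward only through a finite partition of $\mathbb R$ into intervals. Its regret is at most $(\kappa_k+\eta)\sqrt N$ whenever all means lie in $[-2K/\sqrt N,2K/\sqrt N]$.

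By the definition of $\kappa_k$, for arbitrarily large $N$ some $(N-1)$-round policy has regret at most $(\kappa_k+\eta/2)\sqrt N$ on this cube. Cut a long interval into short cells. Replace each reward by a uniform point of its cell, or by zero if it falls outside the interval. This changes the law of the run arbitrarily little in total variation, uniformly on the cube. The result is a mixture of finitely many deterministic policies that see only cells.

To select one of them, prepend a round with reward $Y$. As $\zeta\to0$, the fractional part of $Y/\zeta$ tends to the uniform law in total variation, uniformly in the mean. Use it as the random seed, with a default choice when $|Y|$ is very large. The selection then depends on a finite interval partition. The extra round costs at most $4K/\sqrt N$, which proves the claim.

**Step 2: batches.** Let $B=\lceil T/N\rceil$. Replace each round of this policy by a batch of $B$ pulls, and feed it

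$$X=B^{-1/2}\sum_{\text{batch}}(Y-\widehat\mu)\ \sim\ \mathcal N\big(\sqrt B(\vartheta_a-\widehat\mu),1\big).$$

For large $T$ these means lie in the cube of Step 1. The regret is therefore at most $(\kappa_k+\eta)\sqrt{BN}=(\kappa_k+\eta+o(1))\sqrt T$. We analyse the full run, since stopping at the horizon only lowers the regret.

**Step 3: reading the batches through comparisons.** An index rule can force a pull. It can also make a *comparison* of two survivors: pull $a$ if $\widehat\vartheta_a-\widehat\vartheta_{a'}$ exceeds a threshold, and pull $a'$ otherwise. Write $y_a=\sqrt T(\widehat\vartheta_a-\widehat\mu)$ for the current scaled means. Initially $y_{\min S}=0$.

To *measure* $a$ against $a'$, bisect $[-2\Lambda,2\Lambda]$ for $y_a-y_{a'}$ using $J$ comparisons. Add the final midpoint to the stored estimate of $y_{a'}$. At the start, measure every other survivor against $\min S$. After each batch, measure the arm just pulled against another survivor. A batch that starts at count $n$ satisfies

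$$X=\frac{(n+B)\,y_a^{\text{after}}-n\,y_a^{\text{before}}}{\sqrt{BT}},$$

and we feed the policy this expression evaluated at the estimates.

Including the padding of Step 4, the number of pulls outside batches is bounded independently of $T$. All counts are thus at most $3T$ for large $T$. At any count $n\ge2m$, $|y_a|$ is at most $K$ plus the absolute sum of the fresh noise divided by $2\tau\sqrt T$. By the maximal inequality we can choose $\Lambda$, depending only on $A,K,\tau,\eta$, so that all $|y_a|$ stay below $\Lambda$ with probability at least $1-\eta$.

With probability $1-o(1)$, all these noise variables are also at most $\log T$ in absolute value. A single pull then moves $y_a$ by $O(\log T/\sqrt T)$, so the pulls outside batches move it by $o(1)$ in total. Each measurement adds an error of at most $2\Lambda2^{-J}+o(1)$. Every $X$ is hence read with error at most

$$12\sqrt N(A+N)\Lambda2^{-J}+o(1).$$

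Given the past, each $X$ has a density bounded by one. Choose $J$ so large that, with probability at least $1-\eta$, no $X$ lies within this error of a cell boundary. For large $T$, the program then follows the policy of Step 2 with probability at least $1-3\eta$. Gaps between survivors are at most $2K/\sqrt T$, so the exceptional event costs at most $6K\eta\sqrt T$. The extra pulls of survivors cost $o(1)$. A small enough $\eta$ gives the stated regret bound.

**Step 4: storing the program state in the counts.** The program is a finite tree that branches only at comparisons, and its shape does not depend on $T$. We organize its pulls into *segments*, each of which pulls one arm.

- Each batch is a segment.
- Each outcome of a comparison of $a$ and $a'$ creates two consecutive segments. The first begins with the pull made by the comparison. The second pulls a third arm $a''\notin\{a,a'\}$, which need not be a survivor.

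Let $H$ exceed the number of segments for every $S$, and give the segments distinct labels in $\{1,\dots,H-1\}$. Prolong each segment until the count of its arm is congruent to its label modulo $H$. All residues are zero when Stage 3 starts. Each third-arm segment therefore has length between $1$ and $H-1$, and at most $H^2$ pulls lie outside batches.

The *signature* of a position in the tree consists of the counts of the survivors and the residues of the other counts. We show that distinct positions have distinct signatures.

First take two positions on one path with equal signatures. No survivor is pulled between them, so the pulls between them belong to a single third-arm segment. That segment has length below $H$, so the positions coincide.

Next take two positions with equal signatures on paths that separate at a comparison of $a$ and $a'$. Let $e$ and $e'$ be the segments containing their most recent pulls. Consider any arm other than the arms of $e$ and $e'$. At either position, its residue is the label of its last segment, or zero if there is none. Equal residues mean that neither path has pulled this arm since the separation.

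So the two paths together have pulled at most two arms since the separation, and these must be $a$ and $a'$. Neither path has then entered its third-arm segment. One path has pulled only $a$ and the other only $a'$, so their counts of the survivor $a$ differ. This is a contradiction.

**Step 5: the whole algorithm is an index rule.** The count vector determines the stage. Stage 1 applies when $\max_an_a\le m$. Stage 2 applies when $m<\max_an_a\le2m$ and some count lies in $[m,2m)$. All other reachable vectors belong to Stage 3, whose first pull takes a survivor above $2m$.

In Stage 3 we have $S=\{a:n_a\ge2m\}$ once $m>H^2$. The signature then determines whether to force a pull or to make a comparison, and which one. Stages 1 and 2 are index rules by construction. □

*Proof of Lemma 2(b).* Take $H=1$ and write $d=\vartheta_1-\vartheta_2$. Call a policy *invariant* if adding a constant to all rewards leaves its actions unchanged. Its regret depends only on $d$. Let $v^\star$ be the minimax Stage 3 regret of invariant policies over $|d|\le D/\sqrt T$.

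The batched policy of Step 2 above is invariant. Build it with a constant $K'$ in place of $K$, so large that both means lie within $K'/\sqrt T$ of $\widehat\mu$ with probability at least $1-\eta/D$. This shows $v^\star\le(1+\varepsilon)\kappa_2\sqrt T$ for large $T$. It remains to attain $v^\star$ by an index rule.

Put $v(n)=n_1n_2/(n_1+n_2)$ and $z=v(n)(\widehat\vartheta_1-\widehat\vartheta_2)$. Integrating out the common location shows that, under an invariant policy, the reward differences have likelihood ratio $e^{dz-d^2v/2}$ against $d=0$ (Robbins and Siegmund, 1974). These ratios are martingales for all $d$. So under $d=0$, a pull of arm $a$ adds an independent $\mathcal N(0,v(n+e_a)-v(n))$ variable to $z$, where $e_a$ is the $a$-th unit vector. Let $E_a$ be the corresponding transition operator on functions of $(n,z)$. The operators $E_1$ and $E_2$ commute.

The regret functions are equicontinuous on the compact range of $d$, and policies can be mixed. The minimax theorem therefore supplies a least favourable prior $\nu$ on $d$. It is not concentrated at zero, because $v^\star>0$. Its Bayes problem has the recursion

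$$\Phi_t^a=\ell_a+E_a\Phi_{t-1},\qquad\Phi_t=\min_a\Phi_t^a,\qquad\Phi_0=0,$$

where $t$ counts the remaining rounds and $\ell_a=\int\Delta_a\,e^{dz-d^2v/2}\,\nu(\mathrm dd)$.

Let $\Gamma_t=\Phi_t^2-\Phi_t^1$. We have $E_a\ell_b=\ell_b$ and $\Phi_{t-1}=\Phi_{t-1}^2-\Gamma_{t-1}^+=\Phi_{t-1}^1-\Gamma_{t-1}^-$. Substituting gives, for $t\ge2$,

$$\Gamma_t=E_1\Gamma_{t-1}^+-E_2\Gamma_{t-1}^-.$$

The function $\Gamma_1=\int d\,e^{dz-d^2v/2}\,\nu(\mathrm dd)$ is strictly increasing in $z$. A Gaussian convolution of a non-constant monotone function is strictly monotone, so every $\Gamma_t$ is strictly increasing. The Bayes rule $\sigma_\nu$ thus compares $z$ with a count-dependent threshold, possibly infinite. It is an index rule, and almost surely $\Gamma_t\ne0$ along its whole path.

Take invariant policies $\sigma_j$ whose worst-case regrets tend to $v^\star$. Their excess Bayes regrets under $\nu$ tend to zero. This excess is the expectation under $d=0$ of the sum of $|\Gamma_t|$ over the non-Bayes actions. Run $\sigma_j$ and $\sigma_\nu$ on the same rewards. The first deviation contributes at least the minimum of $|\Gamma_t|$ along the path of $\sigma_\nu$, which is almost surely positive.

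The deviation probability therefore tends to zero under $d=0$, and under every $d$ by absolute continuity. So the regret of $\sigma_\nu$ at each admissible $d$ is the limit of the regrets of $\sigma_j$, and is at most $v^\star$. The stages are identified as in Step 5. □

### B.3 The Regret Profile

*Proof of Theorem 1.* Fix $\varepsilon$, let $\tau$ be small, and set

$$K=12\sqrt{2\rho\log(1/\tau)/\tau},\qquad D=K/\varepsilon,\qquad\beta=b(m).$$

Then $12\beta\le K/\sqrt T$. As $\tau\to0$ we have $D\to\infty$ and $\tau D\to0$. Take $H$ from Lemma 2, and let $T$ be so large that $m-H\ge m/\rho$ and $b(m-H)\le2\beta$. Below, $C$ depends only on $A$ and $\varepsilon$. Assume that arm 1 is optimal.

**Step 1: deviations.** Define

$$W=\max_{1\le n<m}\big(\vartheta_1-U_1(n)\big),\qquad\xi=\max_a\max_{m-H\le n\le2m}\big|\widehat\vartheta_a(n)-\vartheta_a\big|,\qquad Z=W^++2\xi+3\beta.$$

Let $x\ge0$. If $\vartheta_1-U_1(n)\ge x$ for some $n\in[\rho^j,\rho^{j+1})$, then the centred reward sum falls below $-\sqrt{2\rho^{j+1}\log(T/\rho^{j+1})}-\rho^jx$. The Gaussian maximal inequality gives

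$$\mathbb P(W\ge x)\le\sum_{j\ge0:\,\rho^j<m}\frac{\rho^{j+1}}Te^{-\rho^{j-1}x^2/2}\le\frac CT\min\{m,x^{-2}\}.$$

The exponential martingale gives $\mathbb P(\xi\ge x)\le2Ae^{-mx^2/(2\rho)}$. Hence the event $\mathcal G=\{W<0,\ \xi<\beta\}$ has $\mathbb P(\mathcal G^c)\le C\tau$.

For $x\ge12\beta$, the event $Z\ge x$ forces $W\ge x/4$ or $\xi\ge x/4$. In this range $y:=mx^2/(32\rho)\ge9\log(T/m)$, so $e^{-y}\le(m/T)e^{-8y/9}\le C/(Tx^2)$. Therefore

$$\mathbb P(Z\ge x)\le\frac C{Tx^2}\qquad\text{for }x\ge K/\sqrt T.\tag{4}$$

**Step 2: the survivors.** During screening, the index of arm 1 is at least $\vartheta_1-W^+-\xi-\beta$. Every survivor $a$ was pulled during screening at count $m-H$, when its index was at most $\vartheta_a+\xi+2\beta$. So every survivor has $\Delta_a\le Z$.

On $\mathcal G$, the arm that ends the screening has index below $\vartheta_1$, whereas $U_1(n)>\vartheta_1$ for all $n<m$. Arm 1 has thus reached count $m$ and survives. Also $Z\le5\beta$ on $\mathcal G$, so all true and empirical means of survivors lie within $7\beta$ of $\widehat\mu$. The event $\mathcal G$ depends only on the first $2m$ rewards of each arm. The hypothesis of Lemma 2(a) therefore holds on it.

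**Step 3: far arms.** Call arm $a$ *far* if $\Delta_a>D/\sqrt T$, and *near* otherwise. Let $a$ be far, with gap $\Delta$, and put

$$n_0=\frac{2\rho\log(T\Delta^2)}{(1-2\varepsilon)^2\Delta^2}.$$

Since $n_0\ge\Delta^{-2}$, we have $b(n)\le(1-2\varepsilon)\Delta$ for $n\ge n_0$. On $\{Z<\varepsilon\Delta\}$, a screening pull at such a count requires $\widehat\vartheta_a(n)-\vartheta_a\ge\varepsilon\Delta$. These events have total probability at most $\sum_{n\ge1}e^{-n\varepsilon^2\Delta^2/2}\le2/(\varepsilon\Delta)^2$.

By (4), the event $Z\ge\varepsilon\Delta$ adds at most $C/\Delta^2$ expected pulls. Apart from its first pull, screening arm $a$ thus costs at most $n_0\Delta+C/\Delta$.

Now consider the event that some far arm survives. On it, the pulls of survivors in Stages 2 and 3 cost at most $T\max_{a\in S}\Delta_a$. By Step 2 and (4), the expected contribution is at most

$$\sum_{a\text{ far}}T\Delta_a\,\mathbb P(Z\ge\Delta_a)\le\sum_{a\text{ far}}\frac C{\Delta_a}.$$

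**Step 4: near arms.** Let $k$ be the number of near arms. If $k=1$, pulls of near arms cost nothing. If $k\ge2$, their pulls in Stages 1 and 2 cost at most $2AmD/\sqrt T\le4A\tau D\sqrt T$.

It remains to count the Stage 3 pulls of survivors when all survivors are near. On $\mathcal G^c$ they contribute at most $C\tau D\sqrt T$. On $\mathcal G$, arm 1 survives and $|S|\le k$, so Lemma 2 bounds their contribution by $(1+\varepsilon)\kappa_k\sqrt T$. For $A=2$ this uses that the realized sum of gaps is non-negative, so restricting it to an event cannot raise its expectation.

**Step 5: combination.** First pulls, rounding pulls and Stage 3 pulls outside $S$ cost at most $3H^2\sum_a\Delta_a$. Choose $\tau$ so small that $C\tau D\le\varepsilon\kappa_2$ and $C\le\varepsilon\log D^2$. For all large $T$ and all $\vartheta$, Algorithm 1 then has regret at most

$$(1+O(\varepsilon))\Big(\kappa_k\sqrt T+\sum_{a\text{ far}}\frac{2\log(T\Delta_a^2)}{\Delta_a}\Big)+3H^2\sum_a\Delta_a,$$

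with an absolute constant in $O(\varepsilon)$. Passing to the prior of Lemma 1 adds at most $\max_a\Delta_a$ when $\|\vartheta\|\le T$.

Finally, let $\varepsilon$ tend to zero so slowly with $T$ that the bound applies and both $D$ and $3H^2+1$ stay below $\log\log T$. Since $D\ge1/\varepsilon$, we have $D_T\to\infty$. This proves (3). □

### B.4 Lower Bounds for Every Policy

**Lemma 3** (Lai's bound). *Under Assumption 1, $\inf_\sigma\mathrm{BR}_T(P;\sigma)\ge(1-o(1))\gamma(P)\log^2T$.*

*Proof.* We may assume $\mathrm{BR}_T(P;\sigma)\le\log^3T$. Fix an arm $a$ and a small $\varepsilon>0$. For $x>0$, let $R$ and $R'$ be the regrets at $\vartheta=\vartheta^a(u,x)$ and at $\vartheta^a(u,-\varepsilon x)$. The Bretagnolle–Huber inequality, applied to the event $\{n_a(T)>T/2\}$, gives

$$R+R'\ge\frac{\varepsilon Tx}4\exp\Big(-\tfrac12(1+\varepsilon)^2x^2\,\mathbb E_\vartheta[n_a(T)]\Big).$$

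Equivalently,

$$x\,\mathbb E_\vartheta[n_a(T)]\ge\frac2{(1+\varepsilon)^2x}\Big(\log(Tx^2)-\log\frac{4x(R+R')}\varepsilon\Big).$$

Let $\underline p(u)=\operatorname{ess\,inf}_{|x|\le\varepsilon}p(\vartheta^a(u,x))$ and $\underline g=\int\underline p$. By Assumption 1, $\underline g\to g_a(0)>0$ as $\varepsilon\to0$. Let $\mu$ be the measure $\underline p(u)\,du\,dx/x$ restricted to $T^{-1/2}\le x\le\varepsilon$. Its mass is $\Theta(\log T)$, and

$$\int\log(Tx^2)\,d\mu=\tfrac14\,\underline g\log^2(\varepsilon^2T),\qquad\int x(R+R')\,d\mu\le(1+1/\varepsilon)\log^3T.$$

By Jensen's inequality, the subtracted logarithm has $\mu$-integral at most $O(\log T\log\log T)$. Arm $a$ therefore contributes at least $(1-o(1))\,\underline g\log^2T/(2(1+\varepsilon)^2)$ to the Bayes regret. Sum over $a$ and let $\varepsilon\to0$. □

**Lemma 4** (Mass of the hard tasks). *Under Assumption 1, for every $\varepsilon\in(0,1)$ there is $c\in(0,1)$ with the following property. For all large $T$, every policy $\sigma$ and every $2\le k\le A$, the set*

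$$\mathcal B_k:=\{\vartheta:R_T(\vartheta;\sigma)\ge(1-\varepsilon)\kappa_k\sqrt T\}$$

*satisfies $P(\mathcal B_k)\ge c\,T^{-(k-1)/2}$.*

*Proof.* Take $p_0,r>0$ with $p\ge p_0$ on $[\mu_0-r,\mu_0+r]^A$. Choose $K$ such that $r_k(K,T)>(1-\varepsilon/2)\kappa_k$ for all large $T$. Fix the last $A-k$ means in $[\mu_0-r,\mu_0]$, and let $I\subset[\mu_0,\mu_0+r]$ be an interval of length $2K/\sqrt T$.

The policy $\sigma$ induces a policy for the first $k$ arms. Whenever $\sigma$ asks for another arm, the induced policy simulates that reward, pulls arm 1 and discards the result. On $I^k$ its regret is at most that of $\sigma$. By translation, its regret exceeds $(1-\varepsilon/2)\kappa_k\sqrt T$ at some point of $I^k$.

Move this point within $I^k$ by at most $\eta/\sqrt T$ in each coordinate. By Pinsker's inequality, the law of the run changes by at most $\eta/2$ in total variation. The gaps change by at most $2\eta/\sqrt T$. The induced regret thus changes by at most $(K+2)\eta\sqrt T$. For a small fixed $\eta$, the section of $\mathcal B_k$ in $I^k$ contains a cube of side $\eta/\sqrt T$.

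There are $\lfloor r\sqrt T/(2K)\rfloor$ intervals $I$ with disjoint interiors. Sum over them and integrate over the last $A-k$ means. □

*Proof of the lower bound in Theorem 2.* Put $\delta_0=\log T/\sqrt T$. By (2), $G_T(P,\delta)\sim\gamma(P)\log^2T$ uniformly over $\delta\le\delta_0$, so Lemma 3 covers that range. For $\delta\ge\delta_0$ and large $T$,

$$L_k\ge\log\log T,\qquad e^{L_k}\le2\min\{\delta,1\}\,T^{(k-1)/2}.\tag{5}$$

Fix a policy. Let $(q_k)$ be $1-\varepsilon$ times a maximizer of (1), and let $q=\sum_kq_k\le\min\{\delta,1\}$. Set

$$Q=(1-q)P+\sum_kq_kP(\cdot\mid\mathcal B_k)=\sum_k\frac{q_k}qQ_k,\qquad Q_k:=(1-q)P+qP(\cdot\mid\mathcal B_k).$$

The density of $Q_k$ with respect to $P$ is at most $1+q/P(\mathcal B_k)$ on $\mathcal B_k$ and at most one elsewhere. By Lemma 4,

$$D_{\mathrm{KL}}(Q_k\|P)\le\big(q+P(\mathcal B_k)\big)\log\Big(1+\frac q{P(\mathcal B_k)}\Big)\le q\Big(L_k+\log\frac ec\Big).$$

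Convexity and (5) give $D_{\mathrm{KL}}(Q\|P)\le(1+o(1))\sum_kq_kL_k\le\delta$ for large $T$. Lemmas 3 and 4 then give

$$\mathrm{BR}_T(Q;\sigma)\ge(1-q)(1-o(1))\gamma(P)\log^2T+(1-\varepsilon)^2\sqrt T\,\Psi_T(\delta).$$

Since $q\le\Psi_T(\delta)/\kappa_2$, the term $q\gamma(P)\log^2T$ is $o(\sqrt T\,\Psi_T(\delta))$. All estimates are uniform in $\sigma$ and $\delta$, and $\varepsilon$ is arbitrary. □

### B.5 Upper Bounds for the Warm Start

*Proof of the upper bound in Theorem 2.* Robust regret is non-decreasing in the radius, so it suffices to treat $\delta_0\le\delta\le T^{1/3}$. Fix $Q$ in the ball. Constants may now depend on $P$ and $A$. We use the Donsker–Varadhan inequality

$$\mathbb E_Qf\le\delta+\log\mathbb E_Pe^f\tag{6}$$

on each term of (3).

**Step 1: the remainder.** If $\|\vartheta\|>T$, the regret is at most $2T\|\vartheta\|\le2\|\vartheta\|^2$. So (3) holds on all of $\mathbb R^A$ after adding $2\|\vartheta\|^2$. Assumption 1 and (6) give $\mathbb E_Q\|\vartheta\|^2\le C(1+\delta)$. The remainder terms thus contribute $O((1+\delta)\log\log T)$. By (2), this is $o(G_T)$ uniformly over $\delta\le T^{1/3}$.

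**Step 2: the ties.** The Gaussian envelope of $p$ gives $P(k_T=k)\le C(D_T/\sqrt T)^{k-1}$. Let $q_k=Q(k_T=k)$. Apply (6) to the function equal to $(1-\varepsilon)L_k$ on $\{k_T=k\}$ for $k\ge2$, and to zero on $\{k_T=1\}$. Using (5),

$$(1-\varepsilon)\sum_{k\ge2}q_kL_k\le\delta+C\sum_{k\ge2}\Big(\frac{D_T}{\sqrt T}\Big)^{k-1}e^{(1-\varepsilon)L_k}\le\delta\Big(1+\frac{CD_T^A}{(\log T)^\varepsilon}\Big).$$

The last factor tends to one, because $D_T\le\log\log T$. After multiplication by $1-\varepsilon-o(1)$, the vector $(q_k)_{k\ge2}$ is feasible in (1). As $\varepsilon$ is arbitrary, $\mathbb E_Q[\kappa_{k_T}]\le(1+o(1))\Psi_T(\delta)$.

**Step 3: the separated arms.** The densities $g_a$ are bounded and continuous at zero. Gaps above any fixed constant contribute $O(\log T)$ to $F_T$, and $\int_{T^{-1/2}}^12\log(Tx^2)\,dx/x=\frac12\log^2T$. Hence

$$\mathbb E_PF_T\le(1+o(1))\gamma(P)\log^2T.$$

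The substitution $y=\sqrt Tx$ gives, for every fixed $r>1$,

$$\mathbb E_PF_T^r\le C_rT^{(r-1)/2}.\tag{7}$$

Moreover $F_T\le\omega_T\sqrt T$, where $\omega_T=4A\log D_T/D_T\to0$. If $\delta>L_2$, this bound and (2) already give $\mathbb E_QF_T=o(\sqrt T\,\Psi_T(\delta))$.

If $\delta\le L_2$, apply (6) to $sF_T$ with $s=L_2/(\varepsilon\sqrt T)$. The inequality $e^x\le1+x+x^2e^x$ for $x\ge0$ and (7) give

$$\mathbb E_QF_T\le\mathbb E_PF_T+\frac{\varepsilon\delta\sqrt T}{L_2}+\frac{CL_2}\varepsilon\,e^{\omega_TL_2/\varepsilon}.$$

By (2), the middle term is at most $\varepsilon\sqrt T\,\Psi_T(\delta)/\kappa_2$. By (5), the last term is $o(e^{L_2}/L_2)=o(\sqrt T\,\Psi_T(\delta))$. In both cases,

$$\mathbb E_QF_T\le(1+o(1))\gamma(P)\log^2T+o\big(\sqrt T\,\Psi_T(\delta)\big).$$

Substituting Steps 1–3 into (3) gives $V_T(\mathrm{TS}(\pi_T);P,\delta)\le(1+o(1))G_T(P,\delta)$, uniformly in $\delta$. Together with Appendix B.4, this proves Theorem 2. □

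*Proof of Corollary 2.* Let $r=\alpha/(\alpha-1)$. The bound (3), extended as in Step 1, the estimate $P(k_T\ge2)\le CD_T/\sqrt T$ and (7) give $\mathbb E_PR_T^r\le T^{(r-1)/2+o(1)}$ for $\mathrm{TS}(\pi_T)$. Hölder's inequality gives the upper bound, since $(r-1)/(2r)=1/(2\alpha)$.

For the lower bound, fix a policy and apply Lemma 4 with $\varepsilon=1/2$. Take $\mathcal B\subset\mathcal B_2$ with $P(\mathcal B)=cT^{-1/2}$, and let $Q=(1-q)P+qP(\cdot\mid\mathcal B)$. Then

$$\mathbb E_P[(dQ/dP)^\alpha]\le1+P(\mathcal B)\big(1+q/P(\mathcal B)\big)^\alpha.$$

For large $T$, this permits $q=c'P(\mathcal B)^{1-1/\alpha}$ with a constant $c'>0$. The Bayes regret under $Q$ is at least $q\kappa_2\sqrt T/2$, which has order $T^{1/(2\alpha)}$. □
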